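# Frequency truncated norm from one Lyapunov equation: the attainable accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known closed forms for the frequency truncated norm of a discrete-time system contain a logarithm. Unlike the Lyapunov formula for the ordinary norm, they are not sums of squares. This paper determines how far this can be repaired for a single band. The formulas considered solve one Lyapunov equation of the order of the system, with a semidefinite right-hand side made of $r$ blocks and with coefficients given by fixed functions of the state matrix. The least relative error in the squared norm that such a formula can guarantee, for complex systems of all orders, lies between $e^{-\pi\sqrt r}$ and $8e^{-\pi\sqrt r}$. Among scale invariant formulas it equals $k_r^2/(2-k_r^2)$, where $k_r$ is the $r$th singular modulus. The upper bound covers every descriptor system with no eigenvalue on the band, and the lower bound needs only stable scalar systems. No linear map to stable rational systems with a fixed number of outputs gives the norm exactly, whatever their order.

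## 1 Introduction

Let $0<\theta_2-\theta_1<2\pi$. The frequency truncated norm of a discrete-time system $G(z)=C(zE-A)^{-1}B$ is given by

$$\|G\|^2_{[\theta_1,\theta_2]}:=\frac1{2\pi}\int_{\theta_1}^{\theta_2}\|G(e^{j\theta})\|_F^2\,d\theta .$$

It appears in multirate signal processing. Suppose that a signal with spectral density $|G|^2$, dominant in $[-\pi/M,\pi/M]$, is downsampled by $M$ and reconstructed with optimal filters. The mean square error is then $J=\|G\|^2_{[\pi/M,\,2\pi-\pi/M]}$ [1, 2].

For a real stable system with $E=I$, the ordinary squared norm is $\operatorname{tr}B^TP_0B$, where $P_0-A^TP_0A=C^TC$. This is a sum of squares, and a Cholesky factor of $P_0$ can be computed directly [3]. For the truncated norm, Shekhawat [1, §2] obtains

$$2\pi\|G\|^2_{[\theta_1,\theta_2]}=\operatorname{tr}\Big[B^TP_0B\,\theta+2\operatorname{Im}\big(B^TP_0\log(I-e^{-j\theta}A)B\big)\Big]_{\theta_1}^{\theta_2}.\tag{1}$$

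Unstable and descriptor systems are treated in [1, §3], again with a logarithm.

The terms in (1) can nearly cancel, and they do so when the multirate scheme works well. For example, take $M=2$ and $G(z)=z^{-1}((1+z^{-1})/2)^{n-1}$. Then $J\le2^{-n}$, while the first term of (1) contributes at least $1/(4n)$ to $J$.

It is therefore natural to ask whether (1) can be improved to the form

$$N(G)=\operatorname{tr}B^*PB,\qquad P-\tilde A^*P\tilde A=\sum_{i=1}^r\tilde C_i^*\tilde C_i .\tag{2}$$

Here $\tilde A$ is a function of $A$ with eigenvalues in the open unit disk, and each block $\tilde C_i$ is $C$ times a function of $A$. These functions are arbitrary and may depend on the band, but not on the system. Thus $N(G)$ is the ordinary squared norm of a stable system of the same order with $r$ times as many outputs.

This paper shows that the best relative error of (2), taken over complex systems of all orders, lies between $e^{-\pi\sqrt r}$ and

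$$\epsilon_r:=\frac{k_r^2}{2-k_r^2}<8e^{-\pi\sqrt r},$$

where $k_r$ is the elliptic modulus with $K'/K=\sqrt r$. The value $\epsilon_r$ is exactly optimal among formulas that share the scale invariance of the truncated norm.

The exact expressions in [1] and their continuous-time counterparts [4–7] are not of the form (2). In particular, the Lyapunov equations of the frequency-limited Gramians have indefinite right-hand sides [4, 8]. Making the right-hand side semidefinite by changing the signs of its eigenvalues [9] gives a different Gramian. Quadrature [8] gives a sum of squares, but a fixed rule has relative error at least one, since $G$ may vanish at all its nodes.

Several ideas are borrowed. The comparison of resolvent and semigroup integrals in Section 2 is an instance of the equivalence of square function norms [10], and the use of the Mellin transform for such comparisons is known [11]. No novelty is claimed for the one-block formula that follows from it. The contribution is the dependence on $r$ and the lower bounds. Section 4 uses an integral of Newman [12] and the antipodal argument of Fisher and Micchelli [13]. The rate $8e^{-\pi\sqrt r}$ also occurs in Stahl's theorem on rational approximation of $|x|$ [14], which is not used here.

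Section 2 sets up the problem and gives a formula with error $\epsilon_r$. Section 3 treats scale invariant formulas, and Section 4 contains the general lower bound. Section 5 rules out exact formulas of higher order, and Section 6 covers continuous time. A scalar approximation problem is solved in the Appendix.

*Notation:* $j=\sqrt{-1}$, $\mathbb D$ is the open unit disk and $\mathcal S:=\mathbb C\setminus(-\infty,0]$. Powers and logarithms are principal. Matrices are complex unless stated otherwise, and $\|\cdot\|_F$ is the Frobenius norm. A system is *admissible* if $e^{j\theta}E-A$ is invertible for all $\theta\in[\theta_1,\theta_2]$. A *Blaschke product* of degree $d$ is a unimodular constant times $\prod_{l=1}^d(\zeta-\zeta_l)/(\zeta+\bar\zeta_l)$, where $\operatorname{Re}\zeta_l>0$. $K$ and $K'$ are the complete elliptic integrals of the first kind with moduli $k$ and $k'=\sqrt{1-k^2}$. Finally, $\kappa(v):=1/(2+2\cosh v)$.

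## 2 Lyapunov formulas

The band is first mapped to a half-line. For an admissible system define

$$\Gamma_\theta:=e^{j\theta/2}E-e^{-j\theta/2}A,\qquad W:=\Gamma_{\theta_2}\Gamma_{\theta_1}^{-1},\qquad C_0:=\sqrt{2\sigma}\,C\,\Gamma_{\theta_1}^{-1},$$

where $\sigma:=\sin\frac{\theta_2-\theta_1}2$. Up to a positive factor, $W$ is the matrix whose logarithm is taken in the descriptor formula of [1, §3].

**Lemma 1.** *For an admissible system the eigenvalues of $W$ lie in $\mathcal S$. With $h(v):=C_0W^{-1/2+jv/2\pi}B$,*

$$\|G\|^2_{[\theta_1,\theta_2]}=\frac1{2\pi}\int_0^\infty\|C_0(tI+W)^{-1}B\|_F^2\,dt=\frac1{2\pi}\int_{\mathbb R}\|h(v)\|_F^2\,\kappa(v)\,dv.\tag{3}$$

*Proof.* Put $t=\sin\frac{\theta_2-\theta}2\big/\sin\frac{\theta-\theta_1}2$, which maps $(\theta_1,\theta_2]$ onto $[0,\infty)$. Then

$$(tI+W)\Gamma_{\theta_1}=\frac{\sigma\,\Gamma_\theta}{\sin\frac{\theta-\theta_1}2},\qquad \Big|\frac{dt}{d\theta}\Big|=\frac{\sigma}{2\sin^2\frac{\theta-\theta_1}2}.$$

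This gives the claim about the eigenvalues and the first equality.

The Mellin transform $\hat g(\xi)=\int_0^\infty t^{-1/2+j\xi}g(t)\,dt$ satisfies $\int|g|^2dt=\frac1{2\pi}\int|\hat g|^2d\xi$. The transform of $(tI+W)^{-1}$ is $\pi W^{-1/2+j\xi}/\cosh\pi\xi$. Setting $v=2\pi\xi$ gives the second equality. ∎

If $E=I$, then $W=w(A)$ for a Möbius map $w$ that takes the band to $[-\infty,0]$, and $C_0$ is $C$ times an invertible function of $A$. Hence the following definition contains the formulas described in the introduction.

**Definition.** A *Lyapunov formula with $r$ blocks* on a set $\Sigma\subset\mathcal S$ is a pair of functions $\phi:\Sigma\to\mathbb D$ and $\psi:\Sigma\to\mathbb C^r$. Its value $N(G)$ is given by (2) with

$$\tilde A=\phi(W),\qquad \tilde C_i=C_0\,\psi_i(W).$$

A *test system* is an admissible scalar system, of any order, for which $W$ is diagonal with eigenvalues in $\Sigma$. The *error* of the formula is the least $\epsilon\in[0,\infty]$ such that

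$$(1-\epsilon)\|G\|^2_{[\theta_1,\theta_2]}\le N(G)\le(1+\epsilon)\|G\|^2_{[\theta_1,\theta_2]}\tag{4}$$

for all test systems.

No regularity of $\phi$ or $\psi$ is assumed. The choice $\Sigma=w(\mathbb D)$ tests the formula on stable systems only.

The next result gives a holomorphic formula on $\mathcal S$, which therefore applies to all admissible systems.

**Theorem 2.** *Let $a_i>0$ and $c_i\ge0$ for $1\le i\le r$. For an admissible system put $X:=W^{1/2}$ and*

$$\tilde A=j(X-I)(X+I)^{-1},\qquad \tilde C_i=\sqrt{c_i/a_i}\;C_0W^{-1/4+j(\ln a_i)/2\pi}(X+I)^{-1}.\tag{5}$$

*Then*

$$N(G)=\frac1{2\pi}\int_{\mathbb R}\|h(v)\|_F^2\,F(e^v)\kappa(v)\,dv,\qquad F(s):=(1+s)^2\sum_{i=1}^r\frac{c_i}{s^2+a_i^2}.\tag{6}$$

*There are $a_i,c_i>0$, depending only on $r$, for which (4) holds with $\epsilon=\epsilon_r$ for every band and every admissible system.*

*Proof.* The eigenvalues of $X$ have positive real part, so those of $\tilde A$ lie in $\mathbb D$. Put $D_i:=C_0W^{-1/4+j(\ln a_i)/2\pi}$. Multiplying (2) by $(X+I)^*$ on the left and by $X+I$ on the right gives

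$$X^*P+PX=\sum_i\frac{c_i}{2a_i}D_i^*D_i .$$

Hence $N(G)=\sum_i\frac{c_i}{2a_i}\int_0^\infty\|D_ie^{-tX}B\|_F^2\,dt$.

The Mellin transform of $D_ie^{-tX}B$ is $\Gamma(\frac12+j\xi)\,h(\ln a_i-\pi\xi)$, where $\Gamma(\cdot)$ is Euler's function. Since $|\Gamma(\frac12+j\xi)|^2=\pi/\cosh\pi\xi$,

$$\int_0^\infty\|D_ie^{-tX}B\|_F^2\,dt=\frac1{2\pi}\int_{\mathbb R}\frac{\|h(v)\|_F^2}{\cosh(v-\ln a_i)}\,dv .$$

With $s=e^v$ we have $1/\cosh(v-\ln a_i)=2a_is/(s^2+a_i^2)$ and $\kappa(v)=s/(1+s)^2$. This proves (6). By Theorem A in the Appendix, the constants can be chosen so that $|F-1|\le\epsilon_r$ on $[0,\infty)$. Comparing (6) with (3) finishes the proof. ∎

Since $B$ is arbitrary, $P$ lies between $1-\epsilon_r$ and $1+\epsilon_r$ times the frequency-limited observability Gramian in the semidefinite order. The first values are $\epsilon_1=1/3$, $\epsilon_2\approx0.0938$, $\epsilon_3\approx0.0347$ and $\epsilon_4\approx0.0149$.

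Call the band *symmetric* if $\theta_1+\theta_2\in2\pi\mathbb Z$, as in the multirate problem. If in addition $E=I$ and $A,C$ are real, then $\overline W=W^{-1}$ and $\overline{C_0}=\pm C_0W^{-1}$. So $\tilde A$ is real, and either $\tilde C_i$ or $j\tilde C_i$ is real.

## 3 Invariant case

Some notation is needed for the lower bounds. Let $\mathcal H:=L^2(\mathbb R,\kappa\,dv/2\pi)$ and $e_x(v):=x^{-1/2+jv/2\pi}$. The map $x\mapsto e_x$ is holomorphic from $\mathcal S$ to $\mathcal H$, and the $e_x$ are linearly independent. By (3),

$$\langle e_x,e_y\rangle=\frac{\log x-\log\bar y}{2\pi(x-\bar y)}.\tag{7}$$

Test systems correspond to the finite sums $h=\sum_l b_le_{x_l}$ with $x_l\in\Sigma$. The truncated norm of such a system is $\|h\|$, and the value of the formula is

$$N(h)=\sum_{l,m}b_l\bar b_m\,\mathcal K(x_l,x_m),\qquad \mathcal K(x,y):=\frac{\psi(y)^*\psi(x)}{1-\overline{\phi(y)}\phi(x)}.\tag{8}$$

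If $\Sigma$ has an accumulation point in $\mathcal S$, these sums are dense in $\mathcal H$. Indeed, a function $f$ orthogonal to them is orthogonal to every $e_x$ by the identity theorem, so the Fourier transform of $f\kappa$ vanishes.

**Lemma 3.** *Assume that $\Sigma$ has an accumulation point in $\mathcal S$ and that a Lyapunov formula on $\Sigma$ has error $\epsilon<1$. Then it extends to a holomorphic Lyapunov formula on $\mathcal S$ with the same error. Moreover, $\phi(x)=b(\sqrt x)$ for a nonconstant Blaschke product $b$.*

*Proof.* For $x\in\Sigma$ put $Te_x:=(\psi(x)\phi(x)^m)_{m\ge0}\in\ell^2(\mathbb C^r)$, so that $N(h)=\|Th\|^2$. By density, $T$ extends to $\mathcal H$ with

$$(1-\epsilon)\|h\|^2\le\|Th\|^2\le(1+\epsilon)\|h\|^2 .$$

Write $Te_x=(p_m(x))_{m\ge0}$ for $x\in\mathcal S$. The $p_m$ are holomorphic. Choose a component $p_{0,i}$ of $p_0$ that is not identically zero. The identities $p_{0,i}\,p_{m+1}=p_{1,i}\,p_m$ hold on $\Sigma$, and hence on $\mathcal S$. Thus $p_m=p_0\varphi^m$, where $\varphi:=p_{1,i}/p_{0,i}$.

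The function $\varphi$ has no poles, because $p_{0,i}\varphi^m$ is holomorphic for every $m$. Since $Te_x$ is a nonzero element of $\ell^2$, we have $p_0(x)\ne0$ and $|\varphi(x)|<1$. So $(\varphi,p_0)$ is the required extension.

Let $f$ be smooth with compact support. Integration by parts and (7) give

$$|\langle e_x,f\rangle|\le\frac{\mathrm{const}}{|x|^{1/2}(1+|\log x|)},\qquad \|e_x\|^2=\frac{\arg x}{2\pi|x|\sin\arg x}.$$

Hence $e_x/\|e_x\|$ tends weakly to zero as $x$ leaves the compact subsets of $\mathcal S$. The components of $p_0(x)$ are finitely many bounded functionals of $e_x$, so

$$1-|\varphi(x)|^2=|p_0(x)|^2/\|Te_x\|^2\to0 .$$

Therefore $\zeta\mapsto\varphi(\zeta^2)$ is a proper holomorphic map from the right half-plane to $\mathbb D$. Such a map is a nonconstant Blaschke product. ∎

In particular, a Lyapunov formula for stable systems that keeps $\tilde A=A$, as (1) does, has error at least one.

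By (3), the truncated norm does not change when $(W,C_0)$ is replaced by $(\alpha W,\sqrt\alpha\,C_0)$ with $\alpha>0$. This replacement comes from an all-pass change of frequency that fixes both band edges. A formula on $\mathcal S$ is called *scale invariant* if its value does not change either. By (6), formula (5) is scale invariant.

**Theorem 4.** *The least error of a scale invariant Lyapunov formula with $r$ blocks is $\epsilon_r=k_r^2/(2-k_r^2)$.*

*Proof.* Theorem 2 gives the upper bound. Conversely, let a scale invariant formula have error $\epsilon<1$. Invariance gives $\alpha\mathcal K(\alpha x,\alpha y)=\mathcal K(x,y)$.

The Blaschke product of Lemma 3 satisfies $b(\zeta)=b(0)(1-c\zeta+O(\zeta^2))$, where $|b(0)|=1$ and $c=\sum_l2\operatorname{Re}(1/\zeta_l)>0$. Hence, for $x,y>0$ and $\alpha\to0$,

$$\sqrt\alpha\,\psi(\alpha y)^*\psi(\alpha x)=\mathcal K(x,y)\,\frac{1-\overline{\phi(\alpha y)}\phi(\alpha x)}{\sqrt\alpha}\;\longrightarrow\;c(\sqrt x+\sqrt y)\,\mathcal K(x,y).$$

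The kernels on the left are positive semidefinite of rank at most $r$. So the same holds for

$$(xy)^{1/4}(\sqrt x+\sqrt y)\,\mathcal K(x,y).$$

This kernel is continuous and depends only on $x/y$. By Bochner's theorem it equals $\int(x/y)^{j\eta}d\mu(\eta)$ for a finite positive measure $\mu$. The exponentials span a dense subspace of $L^2(\mu)$, so $\dim L^2(\mu)\le r$. Thus $\mu$ consists of at most $r$ atoms $\eta_i$, with masses $m_i$.

It follows that, for $x,y>0$, $\mathcal K$ is the kernel of (5) with $a_i=e^{2\pi\eta_i}$ and $c_i=2a_im_i$. So (6) holds on a dense subspace of $\mathcal H$. Then (4) gives $\sup_{s>0}|F(s)-1|\le\epsilon$, and Theorem A gives $\epsilon\ge\epsilon_r$. ∎

## 4 General case

Without invariance, the error is no longer described by a scalar function $F$. Averaging over $\alpha$ does not help, because it destroys the bound on the rank. A badly approximated system is instead found by a topological argument.

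**Theorem 5.** *Assume that $\Sigma$ has an accumulation point in $\mathcal S$. Let $r\ge1$ and $L:=\pi\sqrt{r+1/3}$. Every Lyapunov formula on $\Sigma$ with $r$ blocks has error*

$$\epsilon\ \ge\ \frac{2L}{\operatorname{arsinh}(e^L)}\,e^{-L}\ >\ e^{-\pi\sqrt r}.$$

*Proof.* We may assume that $\epsilon<1$. By Lemma 3, we may also assume that the formula is holomorphic on $\mathcal S$. With $c:=\phi(1)$, replace $\phi$ by $(\phi-c)/(1-\bar c\phi)$ and $\psi$ by $\sqrt{1-|c|^2}\,\psi/(1-\bar c\phi)$. This leaves (8) unchanged and makes $\phi(1)=0$.

*Step 1: a contraction.* Let $\phi_0(x):=(\sqrt x-1)/(\sqrt x+1)$, a conformal map of $\mathcal S$ onto $\mathbb D$. Define $\Phi_0e_x:=\phi_0(x)e_x$ on the span of the $e_x$.

Let $\mathcal T$ be the space of functions $H$ that, for some $\delta>0$, are holomorphic and $O(e^{(1/2-\delta)|v|})$ in the strip $|\operatorname{Im}v|<\pi/2+\delta$. It contains every $e_x$. Put $H_\pm(v):=H(v\pm j\pi/2)$. We have $2\operatorname{Re}\kappa(v+j\pi/2)=1/\cosh^2v$, so moving the line of integration by $j\pi/2$ gives

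$$2\operatorname{Re}\langle H_-,H_+\rangle=\frac1{2\pi}\int_{\mathbb R}\frac{|H(v)|^2}{\cosh^2v}\,dv\ \ge0.\tag{9}$$

Since $(e_x)_\pm=x^{\mp1/4}e_x$, every $H$ in the span of the $e_x$ satisfies

$$\Phi_0(H_-+H_+)=H_--H_+.\tag{10}$$

Every element of this span has the form $H_-+H_+$. Hence, by (9), $\Phi_0$ extends to a contraction on $\mathcal H$.

Identity (10) then holds for all $H\in\mathcal T$. Indeed, for $\tau>0$ the function $H(v)e^{-\tau v^2}$ is a Fourier integral $\int g(u)e^{juv}du$ with $g(u)=O(e^{-(\pi+\delta)|u|/2})$. Each $e^{juv}$ is a multiple of some $e_x$, and its norm does not depend on $u$. So (10) can be integrated against $g$. Letting $\tau\to0$ and using dominated convergence gives the claim.

*Step 2: a subspace of codimension at most $r$.* Define $\Phi e_x:=\phi(x)e_x$ and $\Psi e_x:=\psi(x)$. By (8),

$$N(h)=|\Psi h|^2+N(\Phi h).$$

In particular, $\Psi$ extends to a bounded map $\mathcal H\to\mathbb C^r$.

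By the Schwarz lemma, $\phi=\beta(\phi_0)\,\phi_0$ with $\beta$ holomorphic and $|\beta|\le1$ on $\mathbb D$. Von Neumann's inequality, applied to $\Phi_0$ on the span of finitely many $e_x$, gives $\|\Phi h\|\le\|\Phi_0h\|$. Hence

$$(1-\epsilon)\|h\|^2\le|\Psi h|^2+(1+\epsilon)\|\Phi_0h\|^2,$$

and by continuity this holds on all of $\mathcal H$. Take $h=H_-+H_+$ and use (9) and (10). For every $H\in\mathcal T$ with $\Psi(H_-+H_+)=0$ we obtain

$$\int_{\mathbb R}\frac{|H(v)|^2}{\cosh^2v}\,dv\le\epsilon\int_{\mathbb R}\big(|H_+|^2+|H_-|^2\big)\kappa\,dv.\tag{11}$$

*Step 3: choice of $H$.* Let $p\ne0$ be a polynomial of degree at most $r$. There is a unique polynomial $p^\circ$ with no zeros in $\operatorname{Re}\zeta>0$, with $|p^\circ|=|p|$ on the imaginary axis, and with $p^\circ(1)>0$. By compactness, Hurwitz's theorem and uniqueness, it depends continuously on $p$.

The quotient $b_p:=p/p^\circ$ is a Blaschke product of degree at most $r$, and $b_{-p}=-b_p$. Put

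$$H(v):=b_p(e^v)\Big(\frac{1+\cosh v}{\cosh v+\cosh L}\Big)^{1/2}.$$

This function belongs to $\mathcal T$. The map $p\mapsto\Psi(H_-+H_+)$ is odd, and it is continuous by dominated convergence. It sends the unit sphere of $\mathbb C^{r+1}$ to $\mathbb C^r$, so it has a zero by the Borsuk–Ulam theorem. Fix such a $p$. Then (11) holds.

*Step 4: estimates.* We have $|H_\pm|^2=\cosh v/(\sinh^2v+\cosh^2L)^{1/2}$. Also $2\kappa\cosh v\le1$ and $\sinh^2v+\cosh^2L\ge(e^{2|v|}+e^{2L})/4$. Therefore

$$\int_{\mathbb R}\big(|H_+|^2+|H_-|^2\big)\kappa\,dv\le\int_{\mathbb R}\frac{2\,dv}{\sqrt{e^{2|v|}+e^{2L}}}=4e^{-L}\operatorname{arsinh}(e^L).\tag{12}$$

For the left side of (11), consider

$$\rho(v):=\frac{\sinh L}{2L(\cosh v+\cosh L)}\le\frac1{2L}.$$

This is the convolution of the uniform density on $[-L,L]$ with the probability density $\kappa$, whose second moment is $\pi^2/3$. The mean of $|u+z|$ over $u\in[-L,L]$ is at most $(L^2+z^2)/(2L)$. Hence

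$$\int|v|\,\rho\,dv\le\frac L2+\frac{\pi^2}{6L}.$$

For $s>0$ and $\operatorname{Re}\zeta>0$ we have $\big|\frac{s-\zeta}{s+\bar\zeta}\big|\ge\big|\frac{s-|\zeta|}{s+|\zeta|}\big|$. Moreover, $\int_0^\infty\ln\big|\frac{s-1}{s+1}\big|\frac{ds}s=-\frac{\pi^2}2$. Since $\ln|b_p(e^v)|\le0$, it follows that

$$\int\ln|b_p(e^v)|^2\,\rho\,dv\ge-\frac{r\pi^2}{2L}.$$

Now use $(1+\cosh v)/\cosh^2v\ge2e^{-|v|}$ and Jensen's inequality:

$$\begin{aligned}\int\frac{|H|^2}{\cosh^2v}\,dv&\ge\frac{4L}{\sinh L}\int|b_p(e^v)|^2e^{-|v|}\rho\,dv\\&\ge8Le^{-L}\exp\Big(-\frac{\pi^2(r+1/3)}{2L}-\frac L2\Big)=8Le^{-2L}.\end{aligned}$$

Together with (11) and (12), this proves the first inequality of the theorem.

For the second, note that $\operatorname{arsinh}(e^L)<L+0.7$. Both $2L/(L+0.7)$ and $e^{\pi\sqrt r-L}$ increase with $r$, and their product exceeds $1.03$ at $r=1$. ∎

The ratio of $\epsilon_r$ to the first bound in Theorem 5 tends to $4$. For a tolerance $0<\epsilon<1$, the least sufficient number of blocks satisfies

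$$\pi^{-2}\ln^2(1/\epsilon)\le r\le\big\lceil\pi^{-2}\ln^2(8/\epsilon)\big\rceil .$$

Theorem 5 applies even when the poles are confined to an arbitrarily short interval in $(-1,1)$. Suppose further that the band is symmetric and that the formula gives real $\tilde A,\tilde C_i$ for real systems with $E=I$ and poles in this interval. Then all terms in (4) are Hermitian forms in the residues with real coefficients. In that case the lower bound already holds for real stable systems.

## 5 Higher order case

A Lyapunov formula maps $G$ linearly to a stable system and does not increase the order. The bound of Theorem 5 is not claimed for maps that increase the order. However, such maps cannot be exact either.

**Theorem 6.** *Let $\Sigma\subset\mathcal S$ be uncountable and let $r$ be finite. There is no linear map $T$ from the transfer functions of test systems to stable strictly proper rational $r\times1$ transfer functions such that $\|TG\|_{[-\pi,\pi]}=\|G\|_{[\theta_1,\theta_2]}$ for all $G$.*

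*Proof.* Suppose that $T$ exists, and identify $TG$ with its impulse response. Then $T$ extends to an isometry $\mathcal H\to\ell^2(\mathbb C^r)$, and $Te_x=(p_m(x))_{m\ge0}$ with $p_m$ holomorphic on $\mathcal S$.

Let $M_n(x)$ be the matrix whose columns are the sequences $(p_{m+i}(x))_{m\ge0}$, $0\le i\le n$. For some $n$, the system $Te_x$ has order at most $n$ for uncountably many $x$. All maximal minors of $M_n$ then vanish identically on $\mathcal S$. Take the least $n$ for which they do. Since $Te_x\neq0$, we have $n\ge1$.

Some maximal minor of $M_{n-1}$ has no zero on an interval $\mathcal I\subset(0,\infty)$. For $x\in\mathcal I$, the columns of $M_{n-1}(x)$ form a basis of a subspace of $\ell^2$ that is invariant under the backward shift. Let $A(x)$ be the matrix of the shift in this basis. Its eigenvalues lie in $\mathbb D$, and

$$p_m(x)=[\,p_0(x)\ \cdots\ p_{n-1}(x)\,]\,A(x)^m\,(1,0,\dots,0)^T.$$

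By Cramer's rule, the entries of $A$ belong to the field $\mathcal F$ of meromorphic functions on $\mathcal S$.

For $x,y\in\mathcal I$, summing a geometric series gives

$$\langle Te_x,Te_y\rangle=\frac{Y(x,y)}{\Delta(x,y)},\qquad \Delta(x,y):=\det\big(I-A(x)\otimes\overline{A(y)}\big).$$

Here $Y$ and $\Delta$ are finite sums of products $f(x)g(y)$ with $f,g\in\mathcal F$. By (7),

$$(\log x-\log y)\,\Delta=2\pi(x-y)\,Y.$$

Linearly independent elements of $\mathcal F$ remain independent on $\mathcal I$, so this is an identity in $\mathcal F\otimes_{\mathbb C}\mathcal F$.

Let $\mathcal F_0$ be the field of rational functions and $\mathcal F_1:=\mathcal F_0(\log)$. In the quotient ring $\mathcal F\otimes_{\mathcal F_0}\mathcal F$ the identity becomes

$$(\log\otimes1-1\otimes\log)\,\Delta=0 .$$

This ring is a free module over $\mathcal F_1\otimes_{\mathcal F_0}\mathcal F_1$. The logarithm is transcendental over $\mathcal F_0$, so the latter ring is a localization of a polynomial ring in the two variables $\log\otimes1$ and $1\otimes\log$. Their difference is therefore not a zero divisor, and $\Delta=0$ in the quotient.

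Applying the multiplication map $f\otimes g\mapsto fg$ gives $\Delta(x,x)=0$. This is impossible, because the eigenvalues of $A(x)$ lie in $\mathbb D$. ∎

## 6 A note on continuous-time systems

Let $[\omega_1,\omega_2]$ be a finite band on which $\Gamma_\omega:=j\omega E-A$ is invertible. Put

$$W:=\Gamma_{\omega_2}\Gamma_{\omega_1}^{-1},\qquad C_0:=\sqrt{\omega_2-\omega_1}\,C\,\Gamma_{\omega_1}^{-1}.$$

The substitution $\omega=(t\omega_1+\omega_2)/(1+t)$ gives $(tI+W)\Gamma_{\omega_1}=(1+t)\Gamma_\omega$. It shows that $\frac1{2\pi}\int_{\omega_1}^{\omega_2}\|G(j\omega)\|_F^2\,d\omega$ equals the integrals in (3). The later proofs use only (3). Hence Theorems 2, 4, 5 and 6 hold for this norm with the same constants.

## 7 Conclusions

For a single band, the logarithmic expressions of [1] cannot be turned into an exact formula of the form (2). With $r$ blocks, the best relative error over systems of all orders is $e^{-\pi\sqrt r}$ up to a factor between $1$ and $8$. Under scale invariance it is exactly $k_r^2/(2-k_r^2)$. Whether a formula without invariance can gain a constant factor is not settled here. All statements concern exact arithmetic, and no rounding error analysis of (5) is given.

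## Appendix

This appendix solves the scalar problem used in Theorems 2 and 4. Step 2 is the usual link between rational interpolation and Gauss quadrature [15]. Step 4 is a form of Riemann's bilinear relation.

**Theorem A.** *Let $r\ge1$. Over all real rational functions $R$ of type $(r-1,r)$,*

$$\min_R\ \sup_{s\ge0}\big|(1+s)^2R(s^2)-1\big|=\epsilon_r<8e^{-\pi\sqrt r}.$$

*The minimum is attained by a function $R(u)=\sum_{i=1}^rc_i/(u+a_i^2)$ with $a_i,c_i>0$.*

*Proof. Step 1: alternation.* Put $F(s):=(1+s)^2R(s^2)$ and $t=s^2/(1+s^2)$. Then $F=(\sqrt t+\sqrt{1-t})^2\tilde R(t)$, where $\tilde R$ runs over the real rational functions of type $(r-1,r)$. This is a Chebyshev problem on $[0,1]$ with a positive continuous weight.

By the alternation theorem [16, Ch. II], a minimizer exists. If it is nonzero, then $F-1$ attains its maximum modulus $\epsilon$ with alternating signs at $2r+1-d$ or more points. Here $d\ge0$ is the largest integer such that $\tilde R$ has type $(r-1-d,r-d)$.

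The constant $\tilde R=2/3$ shows that $\epsilon\le1/3$, so the minimizer is nonzero. Also $\epsilon>0$, because $(1+s)^{-2}$ is not even. The function $F-1$ has at least $2r-d$ positive zeros and degree at most $2r-2d$. Hence $d=0$, $\deg F=2r$, and there are alternation points $0\le s_0<\dots<s_{2r}\le\infty$.

*Step 2: partial fractions.* At $2r$ distinct points $u_l>0$, the function $R$ agrees with

$$\frac1{(1+\sqrt u)^2}=\int_0^\infty\frac{d\mu(b)}{u+b},\qquad d\mu(b)=\frac2\pi\frac{\sqrt b\,db}{(1+b)^2}.$$

Let $\Pi(b):=\prod_l(u_l+b)$. Let $a_i^2>0$ and $\lambda_i>0$ be the nodes and weights of the $r$-point Gauss rule for $d\mu/\Pi$, and put $c_i:=\lambda_i\Pi(a_i^2)$. The rule is exact for the polynomials $\Pi(b)/(u_l+b)$. So $\sum_ic_i/(u+a_i^2)$ agrees with $R$ at all the $u_l$, and therefore equals $R$.

Thus $R$ has $r$ simple negative poles, interlaced with $r-1$ simple negative zeros.

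*Step 3: critical points.* Define $k\in(0,1)$ by $k'^2=(1-\epsilon)/(1+\epsilon)$. Write

$$f(s):=\frac{F(s)}{1+\epsilon}=(1+s)^2\frac{p(s^2)}{q(s^2)},\qquad q(u):=\prod_i(u+a_i^2).$$

Each value in $(k'^2,1)$ is taken in each of the $2r$ intervals $(s_{l-1},s_l)$. Since $\deg f=2r$, it is taken simply there and nowhere else on the Riemann sphere. As $f$ is an open map, $f^{-1}([k'^2,1])=[s_0,s_{2r}]$. This set contains $[0,\infty]$, so $s_0=0$, $s_{2r}=\infty$ and

$$f^{-1}([k'^2,1])=[0,\infty].\tag{13}$$

Since $f'(0)>0$, the $s_l$ with even $l$ are the minima. Counting multiplicities shows that $0$ and $\infty$ are simple points of $f$ and that the other $s_l$ are exactly double. Therefore

$$1-f=\frac{V(s)^2}{q(s^2)},\qquad f-k'^2=\frac{s\,U(s)^2}{q(s^2)},\qquad f'=\frac{2(1+s)U(s)V(s)Z(s)}{q(s^2)^2},$$

with real polynomials $V,U,Z$ of degrees $r$, $r-1$ and $2r-2$.

The polynomial $Z$ has no real zero. On $[0,\infty)$ this follows from the multiplicities just found. For the negative axis, write

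$$F(-s)=(1-s)^2R(s^2)=(1-1/s)^2\,s^2R(s^2).$$

By Step 2, its derivative is negative on $(0,1)$ and positive on $(1,\infty)$, and its zero at $s=1$ is exactly double. Hence $Z(-s)/Z(s)>0$ on $[0,\infty]$.

*Step 4: the modulus.* Let $\mathbb T:=\mathbb C/(2K\mathbb Z+2jK'\mathbb Z)$ and $g(z):=\operatorname{dn}^2(z,k)$. The following facts are classical [17]. The pair $(g,g')$ identifies $\mathbb T$ with the cubic $g'^2=4g(1-g)(g-k'^2)$. The preimages under $g$ of $[k'^2,1]$, $[1,\infty]$ and $[0,k'^2]$ are the circles $\operatorname{Im}z=0$, $\operatorname{Re}z=0$ and $\operatorname{Re}z=K$ respectively.

Let $\mathcal C$ be the compact Riemann surface of $y^2=s\,p(s^2)q(s^2)$. The right side has degree $4r-1$ and simple zeros. By Step 3, two holomorphic maps $z_1,z_2:\mathcal C\to\mathbb T$ are defined by

$$\begin{aligned}(g,g')(z_1)&=\big(f(s),\ 2(1+s)U(s)V(s)\,y/q(s^2)^2\big),\\ (g,g')(z_2)&=\big(f(-s),\ 2j(1-s)U(-s)V(-s)\,y/q(s^2)^2\big).\end{aligned}$$

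They satisfy $dz_1=Z(s)\,ds/y$ and $dz_2=jZ(-s)\,ds/y$. At every point of $\mathcal C$ above $[0,\infty]$, we therefore have $dz_1\ne0$ and $dz_2=j\nu\,dz_1$ with $\nu>0$. At $s=\infty$ this uses $\deg Z=2r-2$. At all these points the two maps

$$\Theta:=(\operatorname{Re}z_1,\operatorname{Re}z_2):\mathcal C\to(\mathbb R/2K\mathbb Z)^2,\qquad \Theta':=(\operatorname{Im}z_1,\operatorname{Im}z_2):\mathcal C\to(\mathbb R/2K'\mathbb Z)^2$$

have Jacobian $-\nu<0$ in the local coordinate $z_1$.

We have $\Theta'=(0,0)$ exactly when $f(s)$ and $f(-s)$ both lie in $[k'^2,1]$. By (13), this means $s=0$ or $s=\infty$. Each of these has one point above it, so $\deg\Theta'=-2$.

We have $\Theta=(0,K)$ exactly when $f(s)\in[1,\infty]$ and $f(-s)\in[0,k'^2]$. The poles of $f$ are symmetric about the origin, so $f(s)$ is then finite and

$$\Big(\frac{1-s}{1+s}\Big)^2=\frac{f(-s)}{f(s)}\in[0,1).$$

Hence $0<s<\infty$ and $f(s)=1$, that is, $V(s)=0$. Conversely, if $V(s)=0$, then $f(-s)\in[0,1)$, and (13) gives $f(-s)<k'^2$. Each of the $r$ zeros of $V$ has two points above it, so $\deg\Theta=-2r$.

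On a Riemann surface $dz_1\wedge dz_2=0$. The real part of this identity reads

$$d\operatorname{Re}z_1\wedge d\operatorname{Re}z_2=d\operatorname{Im}z_1\wedge d\operatorname{Im}z_2 .$$

Integration over $\mathcal C$ gives $-2r(2K)^2=-2(2K')^2$. Thus $K'/K=\sqrt r$, and $\epsilon=(1-k'^2)/(1+k'^2)=\epsilon_r$.

*Step 5: size.* Let $\tau:=e^{-\pi\sqrt r}$. Jacobi's product $k'=\prod_{m\text{ odd}}\big(\frac{1-\tau^m}{1+\tau^m}\big)^4$ [17] gives $\epsilon_r=\tanh\gamma$, where $\gamma=8\sum_{m\text{ odd}}\operatorname{artanh}\tau^m$. Since $\tau\le e^{-\pi}$, we have $8\tau\le\gamma\le8\tau+24\tau^3<0.35$. Hence $\epsilon_r\le\gamma-\gamma^3/4<8\tau$. ∎
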